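# A short proof of the threshold-induced symmetry breaking in perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** West and Saad found by the replica method that a Boolean perceptron with unbiased targets and stability $\kappa>0$ prefers a non-zero threshold above a critical load $\alpha_{\rm p}$. We prove this without replicas, for Ising weights with unbiased binary or Gaussian inputs and for spherical weights with Gaussian inputs. The proof gives both asymptotic error rates and the bound $\alpha_{\rm p}=O(\kappa^{-2})$ for small $\kappa$. A longer argument gives a matching lower bound in the spherical case. For the replica symmetric (RS) equations we prove that the transition is unique and of second order, with exponent $\frac12$. Its uniqueness and order beyond RS are not established.

## 1. Introduction

The statistical mechanics of storage in perceptrons goes back to Gardner [1] and, for loads at which errors are unavoidable, to Gardner and Derrida [2]. In that regime replica symmetry is broken, and error rates have been estimated with one step of replica symmetry breaking (RSB) [3]. West and Saad [4] added a threshold to the model. Their main result is that, for unbiased targets and positive stability, a solution with non-zero threshold dominates above a critical load. Its error rate tends to $\frac12$, whereas that of the zero-threshold solution tends to a larger value. They describe the transition as second order.

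Their derivation combines a replica ansatz with numerical solution and asymptotic expansion of the saddlepoint equations. Buhot and Gordon [5] located the RS transition and obtained its square-root law under the assumption that the new solutions appear continuously. Variational formulae for perceptron free energies at positive temperature have recently appeared [6, 7]. We know of no rigorous proof of the transition, from these formulae or otherwise.

We find that no formula for the free energy is needed. Training lowers the error rate of a fixed weight vector by at most $O(\alpha^{-1/2})$, while a large threshold lowers it by an amount independent of the load $\alpha$. The threshold must therefore win. The closest precedent is the work of Abbara *et al* [8], who combined the Vapnik–Chervonenkis (VC) bound with Hebb's rule at zero stability and threshold. We use the same two tools.

Our results fall short of the full picture in [4] in two respects. We prove uniqueness and second order of the transition only for the RS equations, and not for the one-step RSB equations or the model itself. We also prove the lower bound on $\alpha_{\rm p}$ only for spherical weights.

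Section 2 defines the model and prepares three calculations. Section 3 applies them in turn to the error rates, the RS solution space and the stability dependence. The main result, theorem 1, needs only sections 2.1 and 3.1. Section 4 compares our results with the replica predictions.

## 2. Direct calculation for the Boolean perceptron

### 2.1. Training error of the spherical and Ising perceptrons

We normalize the weight vector $w$ to unit length, so that it ranges over the unit sphere of $\mathbb R^N$ or over $\{\pm N^{-1/2}\}^N$. There are $p=\lfloor\alpha N\rfloor$ independent patterns, each with an input $\xi$ and an independent uniform target $\zeta=\pm1$. The input components are independent standard Gaussians. In theorem 1 they may also be uniform signs when the weights are Ising. Section 4 explains why binary inputs must be excluded for spherical weights.

The vector $x=\zeta\xi$ has the law of $\xi$ and is independent of $\zeta$. At threshold $\theta$ and stability $\kappa$, a pattern is an error if $w\cdot x<\kappa+\zeta\theta$. More generally, for independent copies $\tau^\mu$ of a random margin $\tau$, independent of the $x^\mu$, put

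$$\hat\epsilon(w)=\frac1p\,\#\{\mu:w\cdot x^\mu<\tau^\mu\},\qquad \epsilon[\tau]=\mathbb E\min_w\hat\epsilon(w).$$

The error rate $\epsilon(\theta)=\epsilon[\kappa+\zeta\theta]$ is even in $\theta$. We define

$$\epsilon_*=\inf_\theta\epsilon(\theta),\qquad \alpha_{\rm p}=\sup\Big\{\alpha:\liminf_{N\to\infty}\,[\epsilon(0)-\epsilon_*]=0\Big\},$$

with $\sup\emptyset=0$. At every load above $\alpha_{\rm p}$, a threshold therefore saves a number of errors proportional to $N$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $H=1-\Phi$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. **We take $N\to\infty$ first and omit terms that vanish in this limit.**

Every fixed $w$ has mean error rate

$$\bar\epsilon(\theta)=\tfrac12[\Phi(\kappa+\theta)+\Phi(\kappa-\theta)].\tag{1}$$

For Ising weights and binary inputs this holds uniformly in $w$ and $\theta$ by the Berry–Esseen theorem. When $\kappa>0$, the function $\bar\epsilon$ decreases from $\Phi(\kappa)$ to $\frac12$ on $[0,\infty)$.

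To bound the effect of training we use the VC inequality [9, theorem 13.7]. Let $P_p$ be the empirical measure of $p$ independent samples from $P$. For a class of sets $A$ of VC dimension at most $V$, all with $P(A)\le\sigma^2\le1$,

$$\mathbb E\sup_A|P_p(A)-P(A)|\le C\sigma\sqrt{\frac{V\log(2/\sigma)}{p}}\qquad\text{if }p\sigma^2\ge CV\log(2/\sigma).\tag{2}$$

For $\sigma=1$ the proviso can be dropped, since the left side is at most 1. Our sets will be half-spaces in $(x,\tau)$ or $(x,\zeta)$, or intersections of two of them, so $V\le CN$.

In the other direction we use the clipped Hebb rule $w_i=N^{-1/2}\operatorname{sgn}\sum_{\nu\le m}x_i^\nu$, with $\operatorname{sgn}0=1$. It is admissible under both constraints. The variables $\sqrt N\,w_ix_i^1$ are independent, with unit second moment and bounded third absolute moment. By exchangeability their mean is $m^{-1}\mathbb E|\sum_\nu x_i^\nu|\sim\sqrt{2/(\pi m)}$. The central limit theorem gives

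$$w\cdot x^1\ \Longrightarrow\ \mathcal N\Big(\sqrt{2/(\pi\delta)},\,1\Big)\qquad\text{when }m/N\to\delta>0.\tag{3}$$

### 2.2. The replica symmetric saddlepoint equations

We take the spherical RS free energy [4, equation (15)] as given. Write $a>0$ for the gap, called $\sqrt{2x}$ there, and put $b=a-\kappa$. With $g$ a standard Gaussian, it reads

$$\frac{f}{\alpha}=\mathbb E\min\Big\{\frac{(g+\kappa+\zeta\theta)_+^2}{a^2},1\Big\}-\frac1{\alpha a^2}=\epsilon_{\rm RS}+\frac{A-1/\alpha}{a^2},$$

where

$$\epsilon_{\rm RS}=\tfrac12[H(b-\theta)+H(b+\theta)],\qquad A=e^{-\theta^2/2}\int_{-\kappa}^b(\kappa+y)^2\varphi(y)\cosh\theta y\,dy.$$

Differentiating the expectation in $b$ and $\theta$ gives

$$a^2\,d\epsilon_{\rm RS}+dA=2e^{-\theta^2/2}J\,d\theta,\qquad J=\int_{-\kappa}^b(\kappa+y)\varphi(y)\sinh\theta y\,dy.$$

The saddlepoint equations are therefore $A=1/\alpha$ and $J=0$. Along any branch of solutions,

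$$f=\alpha\epsilon_{\rm RS},\qquad d(1/\alpha)=-a^2\,d\epsilon_{\rm RS}.\tag{4}$$

The Ising RS equations are the same with $\alpha$ replaced by $\pi\alpha/2$.

### 2.3. Stability distribution of an added pattern

This subsection assumes Gaussian inputs and is used only in section 3.3. For a non-empty compact set $S$ of unit vectors and $0<u<1$, define

$$\Psi_S(u)=P\Big(\max_{w\in S}w\cdot x<\Phi^{-1}(u)\Big),\qquad\gamma_S=\tfrac12-\Psi_S(\tfrac12).$$

An added pattern raises the minimal number of errors by one if every existing minimizer errs on it, and otherwise leaves that number unchanged. We use this in an interpolation of the kind found in [10]. Let $\tau_s$ have the law of $\tau'$ with probability $s$, and that of $\tau$ otherwise. Differentiating $\epsilon[\tau_s]$ in $s$ gives the exact identity

$$\epsilon[\tau']-\epsilon[\tau]=\int_0^1\mathbb E\big[\Psi_S(\Phi(\tau'))-\Psi_S(\Phi(\tau))\big]\,ds,\tag{5}$$

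where $S$ is the set of minimizers for $p-1$ independent patterns with margin law $\tau_s$.

**Lemma.** *The function $\Psi=\Psi_S$ is convex, and*

$$2\gamma_S\min(u,1-u)\le u-\Psi(u)\le2\gamma_S.\tag{6}$$

*Let $k$ be its right derivative at $u_0=\Phi(\kappa)$, and write*

$$\Psi(u)=\Psi(u_0)+k(u-u_0)+R(u).\tag{7}$$

*Then $0\le k\le1/H(\kappa)$, and $R$ is convex with minimum $R(u_0)=0$. If $0\le\kappa\le1$, $0<\eta\le1$ and $w\cdot w'\ge-1+\eta$ for all $w,w'\in S$, then*

$$R(u)\le C\gamma_S(u-u_0)^2/\eta.\tag{8}$$

The convexity is a known property of Gaussian maxima [11]. For (8) we apply Nazarov's normal-cone argument [12] to faces of codimension two; related estimates appear in [13].

*Proof.* First let $S$ consist of linearly independent vectors $w_1,\dots,w_n$. Put $X_i=w_i\cdot x$, $\rho_{ij}=w_i\cdot w_j$ and $u=\Phi(t)$. Splitting according to the index of the maximum, and then differentiating, gives

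$$\Psi'(u)=\sum_jP\big(X_i-\rho_{ij}X_j<(1-\rho_{ij})t\ \text{ for all }i\ne j\big),\qquad \varphi(t)^2\Psi''(u)=\sum_{i\ne j}(1-\rho_{ij})\pi_{ij}.$$

Here $\pi_{ij}$ is the density of $(X_i,X_j)$ at $(t,t)$, multiplied by the conditional probability that all other $X_l$ are below $t$. Thus $\Psi$ is convex. The function $u-\Psi(u)$ is concave and non-negative, which gives (6). The bounds on $k$ hold because $\Psi$ is increasing, convex and takes values in $[0,1]$.

Now project $x$ onto the polyhedron $\{X_i\le t\text{ for all }i\}$. The projection is an interior point with probability $\Psi(u)$. It lies in the relative interior of some facet with probability $(1-u)\Psi'(u)$. It lies in the relative interior of the face $X_i=X_j=t$ when $x$ differs from a point of that relative interior by $yw_i+zw_j$ with $y,z\ge0$. This last event has probability

$$(1-\rho_{ij}^2)\,\pi_{ij}\int_0^\infty\!\!\int_0^\infty e^{-t(y+z)-(y^2+2\rho_{ij}yz+z^2)/2}\,dy\,dz\ \ge\ c\eta(1-\rho_{ij})\pi_{ij}$$

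for $|t|\le2$. These events are disjoint, and $\Psi'(u)\ge\Psi(u)/u$ by convexity. Hence

$$c\eta\,\Psi''(u)\le1-\Psi(u)-(1-u)\Psi'(u)\le\frac{u-\Psi(u)}u\le C\gamma_S\qquad(|t|\le2).$$

For general $S$, take increasing finite subsets with dense union. Replace each $w_i$ by $\sqrt{1-\lambda}\,w_i+\sqrt\lambda\,v_i$, where the $v_i$ are orthonormal in new dimensions. This preserves the overlap condition, and the maxima converge in law if $\lambda\to0$ fast enough. Convexity passes to the limit, as does concavity of $\Psi(u)-C\gamma_Su^2/\eta$ on $[\Phi(-2),\Phi(2)]$. This proves (8) on that interval. Outside it $|u-u_0|\ge c$, while (6) and concavity give $|1-k|\le C\gamma_S$ and so $R\le C\gamma_S$. ∎

## 3. Discussion

### 3.1. Error rates of the spherical and Ising perceptrons

We begin with the main result, which involves no ansatz.

**Theorem 1.** *Consider Ising weights with unbiased binary or Gaussian inputs, or spherical weights with Gaussian inputs. Let $\kappa>0$ and $D=\Phi(\kappa)-\frac12$.*

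*(a) If $\alpha\ge C/D^2$, then*

$$\epsilon_*<\tfrac12\qquad\text{and}\qquad\epsilon(0)\ge\tfrac12+\tfrac12D.$$

*In particular $\alpha_{\rm p}\le C/D^2$. At these loads the optimal thresholds come in pairs $\pm\theta_*$ that stay bounded away from zero and infinity as $N\to\infty$.*

*(b) For fixed $\kappa$ and large $\alpha$, with constants depending on $\kappa$,*

$$\frac c{\sqrt\alpha}\le\Phi(\kappa)-\epsilon(0)\le\frac C{\sqrt\alpha},\qquad\frac c{\alpha\log\alpha}\le\frac12-\epsilon_*\le\frac{C\log\alpha}\alpha.$$

*Moreover, $|\theta_*|\ge(1-o(1))\sqrt{2\log\alpha}$ as $\alpha\to\infty$.*

*Proof.* (a) Equations (1) and (2), with $\sigma=1$, give

$$\bar\epsilon(\theta)-C_0/\sqrt\alpha\le\epsilon(\theta)\le\bar\epsilon(\theta)\qquad\text{for all }\theta.\tag{9}$$

For Ising weights, Hoeffding's inequality over the $2^N$ weight vectors already gives this with $C_0=\sqrt{(\log2)/2}$.

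Letting $\theta\to\infty$ in (9) gives $\epsilon_*\le\frac12$. Setting $\theta=0$ gives $\epsilon(0)\ge\frac12+\frac12D$ once $\alpha\ge(2C_0/D)^2$. This proves that the symmetry is broken. Any optimal threshold has $\bar\epsilon(\theta_*)\le\bar\epsilon(0)-\frac12D$, and $|\bar\epsilon'|\le\frac14$, so $|\theta_*|\ge D$.

To see that $\theta_*$ is finite, take $\theta$ so large that $\delta=2/[\pi(\kappa+\theta)^2]<\alpha/2$. Apply the Hebb rule to $\lfloor\delta N\rfloor$ patterns with target $+1$. By (3), half of them are stored on average. The patterns with target $-1$ are independent of this weight vector, so

$$\epsilon(\theta)\le\frac12-\frac1{\pi\alpha(\kappa+\theta)^2}+\frac12H(\theta-\kappa).\tag{10}$$

For large $\theta$ the right side is a constant below $\frac12$.

On the other hand, the matrix $X$ with rows $x^\mu$ satisfies $\mathbb E\|X\|_{\rm op}^2\le C(N+p)$ [14, theorem 4.4.5]. At most $\|X\|_{\rm op}^2/\theta^2$ patterns have $w\cdot x\ge\theta>0$, so $\epsilon(\theta)\ge\frac12-C(1+1/\alpha)/\theta^2$. The lower semicontinuous function $\epsilon(\theta)$ therefore attains its minimum, and does so only in a range independent of $N$.

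(b) The bounds on $\epsilon(0)$ follow from (9) and from (3) with $m=p$. Taking $\theta=\kappa+2\sqrt{\log\alpha}$ in (10) gives the lower bound on $\frac12-\epsilon_*$.

For the remaining claims let $\theta\ge0$, $h=H(\theta-\kappa)$ and $L=(\log\alpha)/\alpha$. We have

$$\hat\epsilon(w)=P_p(\zeta=1)+P_p(\zeta=-1,\ w\cdot x<\kappa-\theta)-P_p(\zeta=1,\ w\cdot x\ge\kappa+\theta).$$

The last two events have probabilities $h/2$ and $H(\theta+\kappa)/2$. By log-concavity of $H$, the second is at most $H(\kappa)/\Phi(\kappa)<1$ times the first. Applying (2) with $\sigma^2=\max(h,CL)$ gives

$$\epsilon(\theta)\ge\tfrac12+ch-C\sqrt{(h+L)L}\ge\tfrac12+\tfrac12ch-C'L.$$

This bounds $\frac12-\epsilon_*$ from above. It also forces $H(|\theta_*|-\kappa)\le CL$, which is the stated growth of $\theta_*$. ∎

### 3.2. Order-parameter solution space under replica symmetry

The RS solution space can be determined completely if the threshold, rather than the load, is used as the parameter. Let $\alpha_{\rm c}=1/A(\infty,0)$ be Gardner's capacity, where the arguments of $A$ are $(b,\theta)$.

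**Theorem 2.** *For each $\kappa>0$ there is a finite $\alpha_{\rm p}^{\rm RS}>\alpha_{\rm c}$ with the following properties.*

*(a) For every $\alpha>\alpha_{\rm c}$ the spherical RS equations have exactly one solution with $\theta=0$. There is no other solution for $\alpha\le\alpha_{\rm p}^{\rm RS}$. For $\alpha>\alpha_{\rm p}^{\rm RS}$ there is exactly one further pair $\pm\theta$, and it has strictly lower free energy.*

*(b) As $\alpha\downarrow\alpha_{\rm p}^{\rm RS}$, $|\theta|$ is asymptotic to a positive multiple of $(\alpha-\alpha_{\rm p}^{\rm RS})^{1/2}$. The free energies differ by an amount of exact order $(\alpha-\alpha_{\rm p}^{\rm RS})^2$.*

*(c) As $\alpha\to\infty$, the error rate tends to $\Phi(\kappa)$ on the first branch and to $\frac12$ on the second. As $\kappa\to0$, $\alpha_{\rm p}^{\rm RS}\sim8\sqrt{2\pi}/(9\kappa^3)$.*

*The Ising RS equations behave in the same way, with all loads multiplied by $2/\pi$.*

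*Proof.* At $\theta=0$ we have $J=0$, and $A(b,0)$ increases from $0$ to $1/\alpha_{\rm c}$ with positive derivative. This gives the symmetric branch. On it $b\downarrow-\kappa$ and $\epsilon_{\rm RS}\to\Phi(\kappa)$ as $\alpha\to\infty$.

The function $J/\theta$ is analytic in $(b,\theta^2)$. It is negative for $-\kappa<b\le0$ and has positive $b$-derivative for $b>0$. For $0<b\le\kappa$, pairing $y$ with $-y$ gives

$$\frac J\theta=\int_0^b2y\,\varphi(y)\frac{\sinh\theta y}\theta\,dy-\int_b^\kappa(\kappa-y)\varphi(y)\frac{\sinh\theta y}\theta\,dy.\tag{11}$$

This is positive at $b=\kappa$. Hence $J/\theta$ has a unique zero $b(\theta)\in(0,\kappa)$, which is analytic in $\theta^2$.

At $b_0=b(0)$ the two integrals in (11) balance when $\theta=0$. Since $\sinh(\theta y)/(\theta y)$ increases with $y>0$, the second dominates when $\theta\ne0$. Thus $b(\theta)\ge b_0$, so that at $b=b(\theta)$

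$$0\le\int_{-\kappa}^b(\kappa+y)y\varphi(y)\,dy=\int_{-\kappa}^b\varphi(y)\,dy-a\varphi(b).$$

Let $\theta>0$. Integration by parts, with $J=0$, now gives

$$\partial_\theta J=\int_{-\kappa}^b\varphi(y)\cosh\theta y\,dy-a\varphi(b)\cosh\theta b\ \ge\ a\varphi(b)(1-\cosh\theta b).$$

As $\partial_bJ=a\varphi(b)\sinh\theta b$, it follows that $b'(\theta)\le\tanh(\theta b/2)$. Therefore

$$\frac{d\epsilon_{\rm RS}}{d\theta}=\varphi(b)e^{-\theta^2/2}(\sinh\theta b-b'\cosh\theta b)\ge\varphi(b)e^{-\theta^2/2}\tanh\frac{\theta b}2>0.\tag{12}$$

By (4), the load $\alpha=1/A(b(\theta),\theta)$ increases strictly with $\theta$, starting from $\alpha_{\rm p}^{\rm RS}=1/A(b_0,0)$. Since $b$ is bounded, $\alpha\to\infty$ and $\epsilon_{\rm RS}\to\frac12$ as $\theta\to\infty$. This accounts for all solutions. By (12), the coefficient of $\theta^2$ in $\alpha(\theta)$ is positive, which is the square-root law.

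On both branches $d\epsilon_{\rm RS}/d\alpha=1/(a\alpha)^2$. Above $\alpha_{\rm p}^{\rm RS}$ the symmetric branch has $b<b_0$ and the other has $b\ge b_0$, so the error of the symmetric branch grows faster. Near the transition the two values of $b$ differ by exact order $\alpha-\alpha_{\rm p}^{\rm RS}$. Integration gives both claims about the free energy.

Finally, as $\kappa\to0$, the equation for $b_0$ becomes $a^3/3-\kappa a^2/2=O(\kappa^5)$ with $\kappa<a<2\kappa$. Hence $a\sim3\kappa/2$ and $1/\alpha_{\rm p}^{\rm RS}\sim\varphi(0)a^3/3$. ∎

### 3.3. Dependence of the critical load on the stability

We return to the model itself and show that zero threshold can remain optimal far above saturation.

**Theorem 3.** *Let the inputs be Gaussian.*

*(a) For either weight constraint, every $\kappa\ge0$ and all $N,p$, the function $\epsilon(\theta)-\bar\epsilon(\theta)/H(\kappa)$ is non-decreasing on $\theta\ge0$. In particular, zero threshold is optimal at every load when $\kappa=0$.*

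*(b) For spherical weights there are absolute constants $\alpha_1,c_0>0$ such that $\epsilon(0)-\epsilon_*\to0$ whenever $\kappa>0$ and $\alpha_1\le\alpha\le c_0\kappa^{-2}$. Hence $c_0\kappa^{-2}\le\alpha_{\rm p}\le C\kappa^{-2}$ for small $\kappa$.*

*Proof.* (a) Insert (7) into (5), comparing two thresholds. Both values $R(\Phi(\kappa\pm\theta))$ are non-decreasing in $\theta\ge0$. The linear term contributes $k$ times the change in $\bar\epsilon$, which is non-positive, and $k\le1/H(\kappa)$. At $\kappa=0$ the function $\bar\epsilon$ is constant.

(b) We choose absolute constants in this order: $\eta$ small, $\delta$ small, $\alpha_1$ large and $c_0$ small. We may therefore assume $\kappa\le\eta$. Fix $0<\theta\le\eta$, put $r=\delta\theta$, and compare the margins

$$\tau=\kappa+\zeta\theta,\qquad\tau'=\kappa\sqrt{1+r^2}+rg,$$

where $g$ is standard Gaussian. Note that $\mathbb E\Phi(\tau')=\Phi(\kappa)$. Their mixtures satisfy

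$$\tfrac12\le\mathbb E\Phi(\tau_s)\le\Phi(\kappa),\qquad\mathbb E|\tau_s|\le C\eta,\qquad P(|\tau_s|\le1)\ge\tfrac12.\tag{13}$$

*Step 1: Gaussian margins increase the error.* Let $\epsilon^+$ be the zero-threshold error rate for $p$ patterns in dimension $N+1$. Add $m=\lfloor\rho^2N/h^2\rfloor$ patterns $y^\nu$, where $\rho=r/\sqrt{1+r^2}$ and $h=K/\sqrt\alpha$. Let $\bar y$ be their mean and put $v=\bar y/|\bar y|$. Consider

$$w=\frac{w'+rv}{\sqrt{1+r^2}},$$

where the unit vector $w'\perp v$ is chosen to minimize the errors on the original patterns. This is an $N$-dimensional problem with margin law $\tau'$.

The vector $y^\nu-\bar y$ is independent of $(w,\bar y)$ and is Gaussian with covariance $(1-1/m)I$. Also $w\cdot\bar y=\rho|\bar y|\to h$ in probability. Each added pattern is thus an error with probability $\Phi(\kappa-h)$. The mean minimal error rate is non-decreasing in the number of patterns, as one sees by deleting a random pattern. Hence

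$$(p+m)\epsilon^+\le p\,\epsilon[\tau']+m\,\Phi(\kappa-h).$$

Take $K=(C_0+1)/\varphi(1)$ and $\alpha_1\ge K^2$. Then (9) gives $\epsilon^+-\Phi(\kappa-h)\ge1/\sqrt\alpha$, while $m/p\to\rho^2/K^2$.

To remove the extra dimension, project the patterns and a minimizer orthogonally to an independent uniform unit vector $z$, and renormalize the weights. The projection changes $w\cdot x$ by $(w\cdot z)(z\cdot x)$, which tends to zero in probability. Thus $\epsilon[\kappa-\lambda]\le\epsilon^+$ for each $0<\lambda<\kappa$. By (5) and (7), $\epsilon[\kappa]-\epsilon[\kappa-\lambda]\le\lambda/H(\kappa)$. So $\epsilon^+\ge\epsilon(0)$ in the limit, and

$$\epsilon[\tau']\ge\epsilon(0)+c_1r^2/\sqrt\alpha.\tag{14}$$

*Step 2: minimizers are not nearly opposite.* Fix $s$ in (5). By (3), (13) and the smallness of $c_0$, we have $\epsilon[\tau_s]\le\frac12-c_2/\sqrt\alpha$, where $c_2$ does not depend on $\eta$.

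Suppose that $w\cdot w'<-1+\eta$. If both vectors err on a pattern, or neither does, then $w\cdot x$ and $w'\cdot x$ have the same sign or one of them lies in $[-|\tau_s|,|\tau_s|]$. Each of the two events therefore has probability at most $\sigma^2=C\sqrt\eta$. Moreover,

$$\hat\epsilon(w)+\hat\epsilon(w')-1=P_p(\text{both err})-P_p(\text{neither errs})$$

has non-negative mean by (13).

Choose $\eta$ so small, and $\alpha_1$ so large, that (2) applies with right side at most $c_2/(2\sqrt\alpha)$. One pattern changes the suprema in (2), or $\min\hat\epsilon$, by at most $1/p$. These quantities thus concentrate by the bounded differences inequality [9, theorem 6.2]. With probability tending to one, all nearly opposite pairs have $\hat\epsilon(w)+\hat\epsilon(w')\ge1-c_2/\sqrt\alpha$, whereas two minimizers have sum at most $1-2c_2/\sqrt\alpha$. The same holds for $p-1$ patterns, so (8) applies to $S$ with probability tending to one.

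*Step 3: $\gamma_S$ is small on average.* Write $\epsilon_p$ for the error rate with $p$ patterns and margin law $\tau_s$. Monotonicity in $p$ and (2) give

$$\mathbb E\Psi_S(\Phi(\tau_s))=p\epsilon_p-(p-1)\epsilon_{p-1}\ge\epsilon_p\ge\mathbb E\Phi(\tau_s)-C/\sqrt\alpha.$$

By (6) and (13), $\mathbb E\gamma_S\le C/\sqrt\alpha$.

*Step 4: comparison of the margins.* Fix $S$ satisfying (8), and put $U=\Phi(\tau)$ and $U'=\Phi(\tau')$. The two values of $U$ lie on opposite sides of $u_0$, at distance at least $\varphi(2)\theta$ from it. Convexity gives $R(u)\le\mathbb ER(U)$ for $|u-u_0|\le\varphi(2)\theta/2$. For all other $u$, (8) gives $R(u)\le C\gamma_S(u-u_0)^4/(\eta\theta^2)$. Since $|U'-u_0|\le r(1+|g|)$,

$$\mathbb ER(U')\le\mathbb ER(U)+\frac{C\gamma_Sr^4}{\eta\theta^2}.$$

The linear term in (7) contributes $k[\Phi(\kappa)-\bar\epsilon(\theta)]\le C\kappa\theta^2$, because $|\bar\epsilon'(\theta)|\le\kappa\theta$. The sets $S$ excluded in step 2 contribute nothing to (5) in the limit, by dominated convergence. Combining (5), (14) and step 3, we obtain

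$$\epsilon(\theta)-\epsilon(0)\ge\theta^2\Big[\frac{c_1\delta^2-C\delta^4/\eta}{\sqrt\alpha}-C\kappa\Big]\ge\frac{c_3\theta^2}{\sqrt\alpha}$$

once $\delta$, and then $c_0$, is small enough.

Part (a), applied between the points of an arbitrarily fine grid, makes the inequality $\epsilon(\theta)\ge\epsilon(0)$ uniform on $[0,\eta]$. For $\theta>\eta$ it gives $\epsilon(\theta)\ge\epsilon(\eta)-C\kappa\ge\epsilon(0)$, after a last decrease of $c_0$. The upper bound on $\alpha_{\rm p}$ is theorem 1. ∎

## 4. Summary and conclusions

The dominance of a non-zero threshold at high load, and the limiting error rates $\frac12$ and $1-H(\kappa)$, follow from the single estimate (9). The decay exponents $\frac12$ and $1$ found in [4] within one-step RSB are also correct, the second up to logarithmic factors. For spherical weights with Gaussian inputs, $\alpha_{\rm p}$ has exact order $\kappa^{-2}$. The logarithmic corrections in equations (42) and (45) of [4] therefore belong to the one-step ansatz and not to the model, a possibility raised in that paper.

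The restriction on the inputs of the spherical perceptron cannot be removed. With binary inputs and $0<\kappa\le1$, the vector $w=(1,0,\dots,0)$ has mean error rate $\frac12$ at zero threshold, so $\epsilon(0)$ cannot tend to $1-H(\kappa)$. The calculation in [4] starts from binary inputs but treats the activations as Gaussian, which misses such localized weights.

For the RS equations, inequality (12) shows that there is a single transition and that it is of second order. For the model itself we have not excluded a jump in the optimal threshold, or further intervals of broken symmetry below $\alpha_{\rm p}$. These questions are left open, as are the bifurcation of the one-step RSB equations and the lower bound on $\alpha_{\rm p}$ for Ising weights.
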